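\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf Balanced Wasserstein-Dirichlet Resampling:\\ Minimax Rates Free of the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein-Dirichlet resampling (WDR), due to Li, Meng and Liu, turns a weighted sample into $m$ new particles by drawing independently from the columns of a transport plan. For samples in a flat box of dimension $s>2$, its mean squared error bound is at best of order $m^{-1-2/s}$, the rate of Hilbert curve resampling. We keep the law of each WDR particle and replace independence by a balanced coupling that can be sampled in polynomial time. For test functions of smoothness $\beta\in[1,2]$ and any support of covering dimension $s>2\beta$, the error becomes $\{\tau/(\tau+1)\}^2m^{-2\beta/s}+m^{-1-2\beta/s}$, where $\tau$ is the Dirichlet parameter. The constants do not depend on the ambient dimension, and the algorithm uses neither $s$ nor $\beta$. More generally, we determine the dimension-free minimax error of equal-weight resampling for every covering profile and every $\beta\ge1$, with no logarithmic gap. It saturates at $\beta=2$. Under exactly the hypotheses of the original theorem, the original bound can be multiplied by a factor tending to zero for each fixed Lipschitz function. Finally, for inputs with a local transport plan, we locate the smoothness threshold beyond which free support outperforms every fixed-support scheme.
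\end{abstract}

\section{Introduction}

A resampling step receives a weighted measure $\mu_n=\sum_{i=1}^nW_i\delta_{X_i}$ on $\RR^d$ and returns a random equal-weight measure $\nu_m=m^{-1}\sum_{j=1}^m\delta_{\tilde X_j}$. Its accuracy on a test function $\varphi$ is measured by
\[
\MSE(\varphi)=\EE\bigl[(\nu_m(\varphi)-\mu_n(\varphi))^2\mid\mu_n\bigr].
\]
In sequential Monte Carlo (SMC), the state dimension $d$ can be much larger than $m$ while the particles occupy a set of low complexity. This paper determines how small the error can be made when only that complexity is controlled.

\subsection{Background and problem formulation}

\citet{lml} introduced Wasserstein-Dirichlet resampling (WDR). It splits $\mu_n$ into $m$ pieces of equal mass with the least total variance, and draws from each piece an independent Dirichlet mixture with concentration $\tau\ge0$. Write $\theta=\tau/(\tau+1)$. Their Theorem~1 states that, if $\mu_n$ is supported in an $s$-dimensional box and $\varphi$ is $L$-Lipschitz, then
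\begin{equation}\label{eq:source}
\MSE(\varphi)\le L^2C_s^2\bigl[\theta\,m^{-2/s}+(1-\theta)\,m^{-1-2/s}\bigr].
\end{equation}
The quantization lemma behind this bound requires $s>2$.

The right-hand side is smallest at $\tau=0$, where no new particle is created and the rate is that of Hilbert curve resampling. A sharper analysis cannot take WDR below this rate, even for polynomials of degree two (Remark~\ref{rem:independent}). We ask whether a different joint law of the same particles can do better, what the best possible rate is, and whether free support ever improves it.

\subsection{Related work}

Earlier results that are faster than the Monte Carlo rate come from three sources: stratification, higher-order integration, and balancing.

For stratification along the Hilbert curve, \citet{gcw} proved the variance bound $m^{-1-1/d}$ for Lipschitz functions. \citet{lwdl} improved it to $m^{-1-2/d}$ and showed that no other ordering does better. Recently, \citet{gtg} obtained $m^{-1-2\beta/s}$ for $\beta\le1$, with weighted estimators, for point clouds sampled from an $s$-dimensional manifold. In experimental design, \citet{cyt} shows that matched pairs are minimax optimal in fixed dimension for $\beta\le1$ and gain nothing from further smoothness. The deterministic counterpart is equal-weight quantization; see \citet{chev} and \citet{quat}.

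For the uniform measure on $[0,1]^d$ and unrestricted weights, the optimal mean squared error at smoothness $\beta$ is $m^{-1-2\beta/d}$ \citep{bakh,cg}. These methods choose their own nodes and use local polynomials, whose number grows with $d$. Our lower bounds build on Bakhvalov's random-sign argument.

Balancing methods round a fractional selection while preserving linear statistics. Our walk is a version of the flight phase of the cube method \citep{dt}, which \citet{gt} combined with spatial spreading. Relaxing constraints as variables become integral goes back to \citet{bf}. Isotropic steps in a constrained subspace are used by \citet{lm}, and \citet{larsen} projects out leading eigenvectors. Kernel thinning \citep{dm} and low-rank thinning \citep{carrell} are related methods whose guarantees are expressed through a chosen kernel. We are not aware of an earlier resampling bound that exploits H\"older smoothness $\beta>1$ for arbitrary weighted inputs with constants free of $d$.

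\subsection{Contributions}

We construct balanced WDR (BWDR), a coupling of the $m$ particles of WDR that leaves the law of each one unchanged. The new ingredient is a multiscale Gram matrix whose leading eigenvectors capture the first-order Taylor terms of all smooth functions at once. This avoids spending $d$ constraints on every neighborhood.

First, suppose the input can be covered by $k$ sets of diameter $r_k$ for every $k$, with $r_1=1$. For any transport plan of cost $A$ and any $\beta\in[1,2]$, Theorem~\ref{thm:main} gives
\[
\MSE(\varphi)\le CL^2\Bigl[\theta^2A^\beta+m^{-2}\sum_{k=1}^mr_k^{2\beta}\Bigr]
\]
with an absolute constant $C$. The case $\beta=1$ implies \eqref{eq:source} up to a constant and replaces $\theta$ by $\theta^2$. For $\beta=2$ and $s>4$, the exponent $2/s$ doubles in both terms. For every fixed Lipschitz function, Theorem~\ref{thm:littleo} shows that the error is of smaller order than \eqref{eq:source}, uniformly in the input and in $\tau$.

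Second, Theorem~\ref{thm:lower} gives matching lower bounds, which also apply to biased and free-support operators. The minimax error, uniformly in $d$, is of order $m^{-2}\sum_{k\le m}r_k^{2\min(\beta,2)}$ for all $\beta\ge1$.

Third, for inputs in $[0,1]^s$ with a local plan, Theorem~\ref{thm:free} shows that free support does not change the minimax rate when $\beta<1+s/2$, and improves it by a power of $m$ when $\beta>1+s/2$.

Section~2 fixes notation, Section~3 presents the method, Section~4 states the results, and Section~5 discusses what remains open. The truncated variant and all proofs are in the supplementary Sections~S1 and~S2.

\section{Preliminaries}

\textbf{Notations.}
All expectations are conditional on the input and the transport plan. We use $\|\cdot\|$ for Euclidean and operator norms, and $\mathbf e_k$ for the standard basis vectors. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences.

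\subsection{Covering profiles and test functions}

A \emph{profile} is a sequence $1=r_1\ge r_2\ge\cdots>0$. Let $\cM(r)$ be the class of finitely supported probability measures, in any dimension $d$, whose support can be covered by $k$ sets of diameter at most $r_k$ for every $k$. The condition $r_1=1$ fixes the unit of length.

An $s$-dimensional box of diameter $1/2$ has profile $r_k=k^{-1/s}$, as one sees by cutting each side into $\lfloor k^{1/s}\rfloor$ parts. Compact $s$-dimensional submanifolds have the same profile up to a constant. Perturbing the points by at most $\sigma$ adds at most $2\sigma$ to each diameter.

For $\beta\ge1$, put $q=\lceil\beta\rceil-1$. The class $\cH^\beta(L)$ consists of the functions on $\RR^d$ whose derivatives of orders $1,\dots,q$ have norm at most $L$ and satisfy
\[
\|D^q\varphi(x)-D^q\varphi(y)\|\le L\|x-y\|^{\beta-q}.
\]
Thus $\cH^1(L)$ is the class of $L$-Lipschitz functions. Every $L$-Lipschitz function on a subset of $\RR^d$ extends to a member of it.

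\subsection{Wasserstein-Dirichlet resampling}

A \emph{plan} is a matrix $\Pi\in\RR_+^{n\times m}$ with row sums $W_i$ and column sums $1/m$. Define
\[
p_i^{(j)}=m\Pi_{ij},\qquad Y_j=\sum_ip_i^{(j)}X_i,\qquad A_j=\sum_ip^{(j)}_i\|X_i-Y_j\|^2,\qquad A=\frac1m\sum_jA_j .
\]
A plan is \emph{optimal} if it minimizes the cost $A$. This is the free-support problem of \citet{lml}.

Given a plan, WDR outputs the independent particles $Z_j=\sum_iV_i^{(j)}X_i$, where $V^{(j)}\sim\mathrm{Dirichlet}(\tau p^{(j)})$. At $\tau=0$, the vector $V^{(j)}$ equals $\mathbf e_i$ with probability $p^{(j)}_i$. The Dirichlet moments give
\begin{equation}\label{eq:moments}
\EE Z_j=Y_j,\qquad \EE\|Z_j-Y_j\|^2=(1-\theta)A_j .
\end{equation}
We also use an identity of \citet{seth}: if $I\sim p$, $B\sim\mathrm{Beta}(\tau,1)$ and $V\sim\mathrm{Dirichlet}(\tau p)$ are independent, then
\begin{equation}\label{eq:seth}
(1-B)\mathbf e_I+BV\sim\mathrm{Dirichlet}(\tau p).
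\end{equation}
Here $\EE B=\theta$, and $B=0$ when $\tau=0$.

\section{Method}

\subsection{Balanced resampling with Dirichlet mixing}

By \eqref{eq:seth}, a WDR particle can be generated by selecting an ancestor and then moving it. We select the ancestors $I_1,\dots,I_m$ jointly, with $I_j\sim p^{(j)}$, and set
\begin{equation}\label{eq:output}
\tilde X_j=(1-B_j)X_{I_j}+B_jZ_j .
\end{equation}
The variables $B_j\sim\mathrm{Beta}(\tau,1)$ and $Z_j$ are independent of each other and of the ancestors.

Let $\cE=\{(i,j):\Pi_{ij}>0\}$ be the set of \emph{entries}. The entry $e=(i,j)$ has location $X_e=X_i$, and distances between entries are distances between their locations. Selecting ancestors amounts to rounding $x^0=(p^{(j)}_i)_{(i,j)\in\cE}$ to a vector of zeros and ones with the same column sums.

\textbf{Balancing spaces.}
For each $K\subset\cE$ of size $k$, we define a subspace $S_K\subset\RR^K$ of statistics to be preserved. If $k<1024$, let $S_K=\{0\}$. Otherwise $S_K$ is spanned by the following vectors, with ties broken by a fixed rule.
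\begin{enumerate}
\item \textbf{Group indicators.} While more than $k/32$ entries are unassigned, form a group from an unassigned center and $31$ other unassigned entries. Choose them to minimize the \emph{radius}, the largest distance to the center. The entries left at the end form singleton groups. Take the indicators of all groups. Write $c(e)$ for the center of the group of $e$, and $u_e=X_e-X_{c(e)}$.

\item \textbf{Leading eigenvectors.} Order $K$ by farthest-point traversal \citep{gonz}, so that each new entry maximizes the distance to the set already listed. Put $J=\lceil\log_2k\rceil$ and $n_l=\lceil k/2^l\rceil$. Let $\pi_0(e)=e$, and let $\pi_{l+1}(e)$ be the entry nearest to $\pi_l(e)$ among the first $n_{l+1}$. Take the $\lfloor k/32\rfloor$ leading eigenvectors of
\begin{equation}\label{eq:gram}
G_{ee'}=\langle u_e,u_{e'}\rangle\sum_{l=0}^J2^{-l/4}\,\mathbf 1\{\pi_l(e)=\pi_l(e')\}.
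\end{equation}

\item \textbf{Transport cost.} Take the vector $(\|X_i-Y_j\|^2)_{(i,j)\in K}$.
\end{enumerate}
There are at most $k/16$ groups, so $\dim S_K\le 7k/64$. Let $T_K$ be the span of $S_K$ and the indicators of the columns, restricted to $K$.

\subsection{Balancing algorithm}

An entry is \emph{active} in a state $x\in[0,1]^\cE$ if $0<x_e<1$. Algorithm~\ref{alg} works in phases. A phase starts with an active set $K$ of size $k$, preserves the statistics in $T_K$, and ends when at most $k/2$ entries are active.

\begin{algorithm}[ht]
\caption{Balanced Wasserstein-Dirichlet resampling (BWDR)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} weighted particles, a plan $\Pi$, and $\tau\ge0$. Set $x\gets x^0$.
\While{some entry is active}
\State Let $K$ be the active set, put $k=|K|$, and compute $T_K$.
\While{the current active set $K'$ has more than $k/2$ entries}
\State Find an orthonormal basis $(v_a)$ of $H=\{v\in\RR^K:v\perp T_K,\ v=0\text{ off }K'\}$.
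\State Let $\alpha_a^\pm>0$ be maximal subject to $x\pm\alpha_a^\pm v_a\in[0,1]^\cE$.
\State Draw $a$ with probability proportional to $1/(\alpha_a^+\alpha_a^-)$.
\State Add $\alpha_a^+v_a$ to $x$ with probability $\alpha_a^-/(\alpha_a^++\alpha_a^-)$; otherwise subtract $\alpha_a^-v_a$.
\EndWhile
\EndWhile
\State Let $I_j$ be the index with $x_{(I_j,j)}=1$. \textbf{Output:} the particles \eqref{eq:output}.
\end{algorithmic}
\end{algorithm}

\textbf{Truncated variant.}
Given $\kappa\in[0,m]$, one can stop at the first phase boundary with at most $\kappa$ active entries and output the barycenters $\sum_ix_{(i,j)}X_i$. New locations then appear only in the few columns whose rounding would be most costly. Section~S1 gives the details.

\section{Theoretical results}

\subsection{Statistical properties}

We begin with the cost of the plan. The following greedy construction is essentially that of \citet{chev}, stated for a general profile.

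\begin{lemma}\label{lem:plan}
For $\mu_n\in\cM(r)$, one can compute in polynomial time a plan with at most $n+m$ entries and
\begin{equation}\label{eq:plan}
A\le\frac1m\sum_{k=1}^mr_k^2 .
\end{equation}
\end{lemma}

Consequently \eqref{eq:plan} holds for optimal plans, and for the output of any descent method started from the greedy plan. Our main theorem applies to every plan.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\mu_n\in\cM(r)$, every plan, every $\tau\ge0$, every $\beta\in[1,2]$ and every $\varphi\in\cH^\beta(L)$, BWDR satisfies
\begin{equation}\label{eq:main}
\MSE(\varphi)\le CL^2\Bigl[\theta^2A^\beta+\frac1{m^2}\sum_{k=1}^mr_k^{2\beta}\Bigr].
\end{equation}
In particular, if $r_k=k^{-1/s}$ with $s>2\beta$ and the plan satisfies \eqref{eq:plan}, then
\begin{equation}\label{eq:power}
\MSE(\varphi)\le C_{s,\beta}L^2\Bigl[\Bigl(\frac{\tau}{\tau+1}\Bigr)^2m^{-2\beta/s}+m^{-1-2\beta/s}\Bigr].
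\end{equation}
\end{theorem}

For $r_k=k^{-1/s}$, the second term of \eqref{eq:main} is of order $m^{-2}\log m$ when $s=2\beta$, and $m^{-2}$ when $s<2\beta$. In \eqref{eq:power}, Dirichlet mixing leaves the rate unchanged for $\tau$ up to order $m^{-1/2}$, whereas \eqref{eq:source} guarantees this only up to order $m^{-1}$.

The next result shows that no additional smoothness assumption is needed for a strict gain.

\begin{theorem}\label{thm:littleo}
Let $Q\subset\RR^d$ be a box of dimension $s\ge3$, and let $\varphi$ be Lipschitz on $Q$. There is a sequence $\omega_m\to0$, depending only on $Q$ and $\varphi$, such that BWDR with an optimal plan satisfies
\[
\MSE(\varphi)\le\omega_m\bigl[\theta\,m^{-2/s}+(1-\theta)\,m^{-1-2/s}\bigr]
\]
for every $\mu_n$ supported in $Q$ and every $\tau\ge0$.
\end{theorem}

We now turn to lower bounds.

\begin{theorem}\label{thm:lower}
Fix a profile $r$ and an integer $m\ge1$.
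\begin{enumerate}
\item[(a)] There is $\mu_n\in\cM(r)$, with $n=d=2m$, such that for every $\beta\ge1$ and any random points $\tilde X_1,\dots,\tilde X_m\in\RR^d$,
\[
\sup_{\varphi\in\cH^\beta(1)}\MSE(\varphi)\ge\frac{c_\beta}{m^2}\sum_{k=1}^mr_k^{2\min(\beta,2)} .
\]
The constant $c_\beta>0$ depends only on $\beta$, and is absolute for $\beta\le2$.
\item[(b)] There is $\mu_n\in\cM(r)$ such that, for every $\beta\in[1,2]$, every plan, every $\tau\ge0$ and every coupling of the laws of $Z_1,\dots,Z_m$,
\[
\sup_{\varphi\in\cH^\beta(1)}\MSE(\varphi)\ge c\,\theta^2r_{2m}^{2\beta}.
\]
\end{enumerate}
\end{theorem}

Thus both terms of \eqref{eq:power} are sharp. Moreover, $\cH^\beta(1)\subset\cH^2(1)$ for $\beta>2$, so Theorems~\ref{thm:main} and~\ref{thm:lower}(a) give
\[
\sup_{\mu_n\in\cM(r)}\ \inf_{\nu_m}\ \sup_{\varphi\in\cH^\beta(1)}\MSE(\varphi)\ \asymp_\beta\ \frac1{m^2}\sum_{k=1}^mr_k^{2\min(\beta,2)},\qquad\beta\ge1,
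\]
where the infimum is over all random equal-weight measures with $m$ atoms. BWDR with $\tau=0$ attains this rate for all profiles and all $\beta\ge1$ simultaneously.

\begin{remark}\label{rem:independent}
Dependence between the particles is necessary. Let $s\ge2$, and let $\mu_n$ be uniform on $2m$ points of $[0,1]^s$ separated by $t\asymp m^{-1/s}$. Every plan has $p^{(j)}_i\le1/2$, so
\[
A_j=\tfrac12\sum_{i,i'}p_i^{(j)}p_{i'}^{(j)}\|X_i-X_{i'}\|^2\ge t^2/4 .
\]
For independent particles, \eqref{eq:moments} shows that some coordinate function has mean squared error at least $(1-\theta)A/(sm)$, and that $\|x\|^2$ has squared bias $\theta^2A^2$. One of these is at least $c_sm^{-1-2/s}$. This applies to WDR for every $\tau$, and to multinomial, residual, stratified and Hilbert curve resampling.
\end{remark}

Over $\cM(r)$, free support improves the minimax error by at most a constant. It can do more on regular inputs. Fix $\Lambda\ge1$, and call an input in $[0,1]^s$ \emph{local} if it has a plan whose columns have supports of diameter at most $\Lambda m^{-1/s}$. For example, this holds for suitable $\Lambda$ if every cell of a grid of mesh $\mathcal O(m^{-1/s})$ has mass at least $1/m$: stratify along a path through adjacent cells.

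Let $\cR_{\rm free}$ be the minimax error over local inputs and $\cH^\beta(1)$. Let $\cR_{\rm fix}$ be the same quantity when the output must lie in the support of the input.

\begin{theorem}\label{thm:free}
Let $s\ge2$ and $\gamma=2(\beta-1)/s$. With constants depending on $s$, $\beta$ and $\Lambda$:
\begin{enumerate}
\item[(a)] if $1\le\beta<1+s/2$, then $\cR_{\rm free}\asymp\cR_{\rm fix}\asymp m^{-1-2\beta/s}$;
\item[(b)] if $\beta>1+s/2$, then $\cR_{\rm fix}\asymp m^{-2-2/s}$, whereas
\[
\cR_{\rm free}\le Cm^{-2-2/s-\zeta},\qquad \zeta=\frac2s\cdot\frac{\gamma-1}{\gamma+1}>0 .
\]
\end{enumerate}
\end{theorem}

An operator that is unbiased for all test functions has fixed support. Part~(b) therefore gives a setting in which relaxing unbiasedness, as advocated by \citet{lml}, provably improves the rate.

\subsection{Algorithmic convergence}

\begin{proposition}\label{prop:alg}
Let $N=|\cE|$. Algorithm~\ref{alg} stops after at most $N$ steps, and each $\tilde X_j$ has the law of the WDR particle $Z_j$. The algorithm can be run with $\mathcal O(N^3+N^2d)$ arithmetic operations and $\mathcal O(\log N)$ symmetric eigendecompositions of geometrically decreasing sizes.
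\end{proposition}

\section{Concluding remarks}

Coupling the particles of WDR, without changing their individual laws, makes the method adapt to smoothness and to the covering profile of the input. With $\tau=0$ it is minimax optimal uniformly in the ambient dimension.

Several questions remain. Our results concern a single resampling step and are purely theoretical. The constants have not been optimized, and a practical version would need smaller groups and a cost below cubic. We also do not know the exact order of $\cR_{\rm free}$ for $\beta\ge1+s/2$; the exponent $\zeta$ is not claimed to be optimal.

\bigskip
\setcounter{section}{0}
\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bf Supplementary materials}\end{center}

\section{Truncated balanced resampling}\label{sec:trunc}

This variant is used only for Theorem~\ref{thm:free}. It takes a local plan on $[0,1]^s$, the degree $q=\lceil\beta\rceil-1$, and a threshold $\kappa\in[0,m]$.

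Put $M=\binom{s+q}{q}$. When $k=|K|\ge64M$, divide $[0,1]^s$ into $\ell^s$ equal cubes, where $\ell=\lfloor(k/(64M))^{1/s}\rfloor$. Assign column $j$ to a cube containing $Y_j$. For each cube and each polynomial $P$ of degree at most $q$, add to $S_K$ the vector
\[
(i,j)\longmapsto P(X_i)\,\mathbf 1\{j\text{ is assigned to that cube}\}.
\]
This adds at most $k/64$ dimensions, so $\dim S_K\le k/8$.

Run the walk until the first phase boundary with at most $\kappa$ active entries, counting the initial state as a boundary. Output $\tilde X_j=\sum_ix_{(i,j)}X_i$. For $\kappa=0$ the output lies in the support of the input.

\section{Technical details}

\subsection{Proof of Lemma~\ref{lem:plan}}

\begin{proof}
Construct the columns one at a time. When the remaining mass is $k/m$, one of $k$ covering sets carries at least $1/m$ of it. Hence the smallest ball centered at a particle that carries remaining mass at least $1/m$ has radius at most $r_k$. Remove mass $1/m$ from this ball to form a column. Its variance is at most $r_k^2$, and summing over $k=m,\dots,1$ gives \eqref{eq:plan}. If the particles in the ball are exhausted one at a time, all but at most one entry of each column exhaust a particle. So there are at most $n+m$ entries.
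\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg}}

\begin{proof}
The analysis of the walk uses only $\dim S_K\le k/8$, so it also covers Section~\ref{sec:trunc}. Column sums stay equal to one. A column with an active entry therefore has at least two, and at most $|K'|/2$ columns meet $K'$. Thus
\begin{equation}\label{eq:dim}
\dim H\ge|K'|-|K'|/2-k/8>k/8 ,
\end{equation}
and a step is always possible. Each step makes an entry inactive, and inactive entries never move. So there are at most $N$ steps.

Given $a$, the increment $\Delta$ has mean zero and second moment $\alpha_a^+\alpha_a^-v_av_a^\top$. By the choice of the law of $a$,
\begin{equation}\label{eq:iso}
\EE[\Delta\mid\text{past}]=0,\qquad\EE[\Delta\Delta^\top\mid\text{past}]=\sigma^2P_H,\qquad\sigma^{-2}=\sum_a(\alpha_a^+\alpha_a^-)^{-1},
\end{equation}
where $P_H$ is the orthogonal projection onto $H$. The state is a bounded martingale, so $\PP(I_j=i)=p_i^{(j)}$. Identity \eqref{eq:seth} now gives the law of $\tilde X_j$.

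In a phase of size $k$, the groups, the matrix $G$ and the first basis of $H$ take $\mathcal O(k^3+k^2d)$ operations and one eigendecomposition. When an entry becomes inactive, $H$ is intersected with a coordinate hyperplane. One Householder reflection updates its basis in $\mathcal O(k^2)$ operations. The phase sizes at least halve, which gives the total cost.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma converts approximation by the spaces $T_K$ into a variance bound. The second supplies the approximation.

\begin{lemma}[Variance of the walk]\label{lem:var}
Suppose $\dim S_K\le|K|/8$ for all $K$. Let $f\in\RR^\cE$, and let $\varepsilon_1\ge\varepsilon_2\ge\cdots\ge0$ satisfy
\[
\dist(f|_K,T_K)^2\le k\varepsilon_k^2\qquad\text{whenever }|K|=k .
\]
For $\kappa\in[0,m]$, let $x$ be the state at the first phase boundary with at most $\kappa$ active entries. Then
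\[
\EE\langle x-x^0,f\rangle^2\le20\sum_{\kappa/2<k\le m}\varepsilon_k^2 .
\]
\end{lemma}

\begin{proof}
Consider a step in a phase of size $k$. Since $H\perp T_K$, \eqref{eq:dim} and \eqref{eq:iso} give
\[
\EE[\langle\Delta,f\rangle^2\mid\text{past}]\le\sigma^2k\varepsilon_k^2\le8\varepsilon_k^2\,\EE[\|\Delta\|^2\mid\text{past}].
\]
Martingale increments are orthogonal, so it suffices to add these contributions. Each coordinate is a martingale in $[0,1]$. Starting from any state $y$, the expected sum of $\|\Delta\|^2$ over all later steps is therefore at most $\sum_ey_e(1-y_e)$. This is at most $m$ initially, and at most $k/4$ at the start of a phase of size $k$.

The phases of size greater than $m$ together contribute at most $8m\varepsilon_m^2\le16\sum_{m/2<l\le m}\varepsilon_l^2$. Conditionally on its starting state, a phase of size $k\in(\kappa,m]$ contributes at most $2k\varepsilon_k^2\le4\sum_{k/2<l\le k}\varepsilon_l^2$. Along every trajectory, the intervals $(k/2,k]$ of these phases are disjoint and contained in $(\kappa/2,m]$. Adding the two bounds proves the lemma.
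\end{proof}

\begin{lemma}[Dimension-free approximation]\label{lem:approx}
Let $\mu_n\in\cM(r)$, $\beta\in[1,2]$, $\varphi\in\cH^\beta(1)$ and $f_e=\varphi(X_e)$. Then the hypothesis of Lemma~\ref{lem:var} holds with a sequence satisfying $\sum_{k\le m}\varepsilon_k^2\le C\sum_{k\le m}r_k^{2\beta}$.
\end{lemma}

\begin{proof}
Put $\rho(t)=r_{\lceil t/2048\rceil}$ for $t>0$. We show that one can take the nonincreasing sequence
\begin{equation}\label{eq:eps}
\varepsilon_k^2=C\rho(k)^2\sum_{l\ge0}2^{-3l/4}\rho(k/2^l)^{2\beta-2}.
\end{equation}
If $k<1024$, then $\rho(k)=1$, the space $T_K$ contains the constants, and $f$ has oscillation at most one. So assume $k\ge1024$.

\textbf{Step 1: Groups.}
Whenever a group of $32$ is formed, more than $k/32$ entries are unassigned. One of $\lfloor k/1024\rfloor$ covering sets then contains $32$ of them. Since $\lfloor k/1024\rfloor\ge\lceil k/2048\rceil$, we have $\|u_e\|\le\rho(k)$ for all $e\in K$. The vector $(\varphi(X_{c(e)}))_e$ lies in $S_K$, which proves \eqref{eq:eps} for $\beta=1$. For $\beta>1$,
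\begin{equation}\label{eq:taylor}
|f_e-\varphi(X_{c(e)})-f'_e|\le\rho(k)^\beta,\qquad f'_e:=\langle\nabla\varphi(X_e),u_e\rangle .
\end{equation}
This remainder is covered by the term $l=0$ of \eqref{eq:eps}. It remains to approximate $f'$.

\textbf{Step 2: Gradient term.}
For $b<k$, every entry is within $r_b$ of the first $b$ entries of the traversal. Otherwise the first $b+1$ entries would be pairwise more than $r_b$ apart, although two of them share a covering set. Hence $\pi_l(e)$ and $\pi_{l+1}(e)$ are at distance at most $r_{n_{l+1}}\le\rho(k/2^l)$.

Since $\pi_{l+1}(e)$ is a function of $\pi_l(e)$, telescoping gives vectors $g_{l,a}\in\RR^d$, indexed at level $l$ by the first $n_l$ entries $a$, such that
\[
\nabla\varphi(X_e)=\sum_{l=0}^Jg_{l,\pi_l(e)},\qquad\|g_{l,a}\|\le\rho(k/2^l)^{\beta-1}.
\]
For $l<J$ these vectors are differences of gradients. At level $J$ the single vector is the gradient at the first entry, and the bound holds because $\rho(k/2^J)=1$.

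Define a linear map $\Phi$ on such families of vectors by
\[
(\Phi z)_e=\sum_{l=0}^J2^{-l/8}\langle u_e,z_{l,\pi_l(e)}\rangle .
\]
Then $\Phi\Phi^\top$ is the matrix $G$ of \eqref{eq:gram}, and $f'=\Phi z$ for $z_{l,a}=2^{l/8}g_{l,a}$. Since $n_l\le2k/2^l$ for $l\le J$,
\[
\|z\|^2\le2k\sum_{l=0}^J2^{-3l/4}\rho(k/2^l)^{2\beta-2}.
\]
Also $\tr G\le7k\rho(k)^2$. Every eigenvalue of $G$ after the first $\lfloor k/32\rfloor$ is thus at most $224\rho(k)^2$. Because $S_K$ contains the leading eigenvectors, $\dist(f',S_K)^2\le224\rho(k)^2\|z\|^2$. Together with \eqref{eq:taylor}, this proves \eqref{eq:eps}.

\textbf{Step 3: Summation.}
Let $\Sigma=\sum_{k\le m}r_k^{2\beta}$. Counting repeated indices gives $\sum_{k\le m}\rho(k/2^l)^{2\beta}\le2048\cdot2^l\Sigma$. By H\"older's inequality and $\beta\le2$,
\[
\sum_{k\le m}\rho(k)^2\rho(k/2^l)^{2\beta-2}\le2048\cdot2^{l(1-1/\beta)}\Sigma\le2048\cdot2^{l/2}\Sigma .
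\]
Multiplying by $2^{-3l/4}$ and summing over $l$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L=1$. Write $\xi_j=X_{I_j}$ and $I=(I_1,\dots,I_m)$.

\textbf{Step 1: Ancestors.}
Let $D(\varphi)=m^{-1}\sum_j\varphi(\xi_j)-\mu_n(\varphi)$. Lemma~\ref{lem:var} with $\kappa=0$ and Lemma~\ref{lem:approx} give
\begin{equation}\label{eq:D}
\EE D(\varphi)^2\le Cm^{-2}\sum_{k\le m}r_k^{2\beta}.
\end{equation}
The sum $\sum_{(i,j)}x_{(i,j)}\|X_i-Y_j\|^2$ equals $mA$ up to the first phase boundary with fewer than $1024$ active entries. At that time at most $512$ columns are undecided, and the decided columns satisfy $\sum_j\|\xi_j-Y_j\|^2\le mA$. All distances are at most one, so Jensen's inequality yields, almost surely,
\begin{equation}\label{eq:cost}
\frac1m\sum_{j=1}^m\|\xi_j-Y_j\|^\beta\le A^{\beta/2}+\frac{512}m .
\end{equation}

\textbf{Step 2: Conditional mean.}
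Put $R_j=\varphi(\tilde X_j)-(1-B_j)\varphi(\xi_j)-B_j\varphi(Z_j)$. Since $\mu_n(\varphi)=m^{-1}\sum_j\EE\varphi(\xi_j)$, we have $\EE[\nu_m(\varphi)\mid I]-\mu_n(\varphi)=(1-\theta)D(\varphi)+U$, where
\begin{equation}\label{eq:U}
U=\frac1m\sum_{j=1}^m\Bigl\{\theta\bigl(\EE\varphi(Z_j)-\EE\varphi(\xi_j)\bigr)+\EE[R_j\mid I]\Bigr\}.
\end{equation}
Restrict $\varphi$ to the segment from $\xi_j$ to $Z_j$, parametrized by $[0,1]$. For $0<B_j<1$, $R_j$ is $B_j(1-B_j)$ times the difference of the average slopes on $[0,B_j]$ and $[B_j,1]$. Hence
\[
|R_j|\le2B_j\|Z_j-\xi_j\|^\beta\le4B_j\bigl(\|Z_j-Y_j\|^\beta+\|\xi_j-Y_j\|^\beta\bigr).
\]
Both $Z_j$ and $\xi_j$ have mean $Y_j$ and total variance at most $A_j$. Taylor expansion at $Y_j$, or the Lipschitz bound if $\beta=1$, gives $|\EE\varphi(Z_j)-\EE\varphi(\xi_j)|\le2A_j^{\beta/2}$. With \eqref{eq:cost} and Jensen's inequality, we obtain
\begin{equation}\label{eq:Ubound}
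|U|\le C\theta\,(A^{\beta/2}+m^{-1})\qquad\text{almost surely.}
\end{equation}

\textbf{Step 3: Combine.}
Given $I$, the output particles are independent, and
\[
\EE\Var(\varphi(\tilde X_j)\mid I)\le\EE B_j^2\;\EE\|Z_j-\xi_j\|^2\le2\theta A_j .
\]
Therefore
\begin{equation}\label{eq:decomp}
\MSE(\varphi)\le2\,\EE D(\varphi)^2+2\,\EE U^2+2\theta A/m .
\end{equation}
Since $A\le1$, we have $2\theta A/m\le\theta^2A^\beta+m^{-2}$. Now \eqref{eq:D}, \eqref{eq:Ubound} and $r_1=1$ give \eqref{eq:main}. The bound \eqref{eq:power} follows by summing the powers of $k$ in \eqref{eq:plan} and \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:littleo}}

\begin{proof}
After an isometry and a rescaling, $Q\subset\RR^s$ has diameter $1/2$, so we may take $r_k=k^{-1/s}$. Extend $\varphi$ to a compactly supported Lipschitz function on $\RR^s$, and normalize it to be $1$-Lipschitz. In this proof $C$ may depend on $s$, and every $o(\cdot)$ is uniform in $\mu_n$, the optimal plan and $\tau$.

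Put $h=m^{-1/s}$. Lemma~\ref{lem:plan} gives $A\le Ch^2$, and \eqref{eq:Ubound} gives $\EE U^2\le C\theta h\,\EE|U|$. The bracket in the theorem is at least $\max(\theta h^2,h^2/m)$. By \eqref{eq:decomp}, it suffices to prove
\[
\EE D(\varphi)^2=o(h^2/m)\qquad\text{and}\qquad\EE|U|=o(h).
\]

\textbf{Step 1: Ancestors.}
We first show that every compactly supported Lipschitz function $\psi$ satisfies
\begin{equation}\label{eq:sobolev}
\EE D(\psi)^2\le C\,\frac{h^2}m\,\|\nabla\psi\|_{L^{2s}}^2 .
\end{equation}
Morrey's inequality states that the oscillation of $\psi$ on a ball $O$ of radius $t$ is at most $Ct^{1/2}\|\nabla\psi\|_{L^{2s}(O)}$.

Fix $K$ of size $k\ge1024$. For dyadic $t\le1$, consider the $N_t$ groups with radius in $(t,2t]$. No set of diameter $t$ contains $32$ of their centers. Otherwise, when the earliest of those groups was formed, the $32$ centers would have offered a group of smaller radius. Hence $N_t\le\min(k,Ct^{-s})$, and the balls of radius $2t$ around these centers have overlap at most $C$.

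By the inequalities of Morrey and H\"older, the squared oscillations of $\psi$ on these groups sum to at most
\[
CtN_t^{1-1/s}\|\nabla\psi\|_{L^{2s}}^2\le C\min(tk^{1-1/s},\,t^{2-s})\,\|\nabla\psi\|_{L^{2s}}^2 .
\]
Since $s>2$, the sum over dyadic $t$ is at most $Ck^{1-2/s}\|\nabla\psi\|_{L^{2s}}^2$. Each group has at most $32$ entries and its indicator lies in $S_K$. So we may take $\varepsilon_k^2=Ck^{-2/s}\|\nabla\psi\|_{L^{2s}}^2$ in Lemma~\ref{lem:var}. For $k<1024$, the same choice is justified by Morrey's inequality on a ball containing $Q$. This proves \eqref{eq:sobolev}.

Now write $\varphi=\varphi_1+\psi$, where $\varphi_1$ is a mollification of $\varphi$. The norm $\|\nabla\psi\|_{L^{2s}}$ can be made arbitrarily small. For fixed $\varphi_1$, \eqref{eq:D} with $\beta=2$ gives $\EE D(\varphi_1)^2=o(h^2/m)$, because $\sum_{k\le m}k^{-4/s}=o(m^{1-2/s})$. Since $D$ is linear, the first claim follows.

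\textbf{Step 2: Columns near points of differentiability.}
The $j$th summand of \eqref{eq:U} does not change when an affine function $a_j$ is subtracted from $\varphi$. Thus
\begin{equation}\label{eq:affine}
\EE|U|\le\frac2m\sum_{j=1}^m\ \sum_{T\in\{\xi_j,Z_j,\tilde X_j\}}\EE|\varphi(T)-a_j(T)| ,
\end{equation}
and each of these variables satisfies $\EE\|T-Y_j\|^2\le A_j$.

Fix $\eta\in(0,1)$, and let $Q'$ be the closed unit neighborhood of $Q$. By the theorems of Rademacher and Egorov, $\varphi$ is uniformly differentiable at the points of a nonempty compact set $F\subset Q'$ with $\mathrm{vol}(Q'\setminus F)\le\eta$. Consequently, for some constant $C_\eta$ that also depends on $\varphi$,
\[
|\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle|\le\eta\|x-y\|+C_\eta\|x-y\|^2\qquad(y\in F,\ x\in\RR^s).
\]
Let $\cJ=\{j:\dist(Y_j,F)>h/\sqrt\eta\}$. For $j\notin\cJ$, take $a_j$ to be the tangent of $\varphi$ at a point of $F$ nearest to $Y_j$. These columns contribute at most $C\sqrt\eta\,h+C'_\eta h^2$ to \eqref{eq:affine}.

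\textbf{Step 3: The remaining columns.}
For $j\in\cJ$, take the constant $a_j=\varphi(Y_j)$. These columns contribute at most $6(m^{-1}\sum_{j\in\cJ}A_j)^{1/2}$. We bound this sum by splitting their total measure
\[
\lambda=\sum_{j\in\cJ}\sum_i\Pi_{ij}\delta_{X_i}
\]
into $|\cJ|$ columns in another way.

By Markov's inequality, the part of $\lambda$ within distance $h/(2\sqrt\eta)$ of $F$ has mass at most $4\eta A/h^2\le C\eta$. Call the rest $\lambda_1$, and put $t=\eta^{1/(2s)}h$. Open balls of radius $t/2$ around points of its support lie in $Q'\setminus F$. A maximal $t$-separated subset of that support therefore has at most $C\eta t^{-s}=C\sqrt\eta\,m$ points, and the balls of radius $t$ around them cover the support.

Remove from $\lambda_1$ pieces of mass $1/m$, each inside one such ball, for as long as possible. Each piece has variance at most $t^2$. What remains of $\lambda$ has mass $b/m$ for an integer $b\le C\sqrt\eta\,m$. The construction in the proof of Lemma~\ref{lem:plan} splits it into $b$ columns with total variance at most $Cb^{1-2/s}$. Since the original plan is optimal,
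\[
\frac1m\sum_{j\in\cJ}A_j\le\bigl(\eta^{1/s}+C\eta^{1/2-1/s}\bigr)h^2 .
\]
Insert Steps~2 and~3 into \eqref{eq:affine} and divide by $h$. Letting $m\to\infty$ and then $\eta\to0$ gives $\EE|U|=o(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1/2]$ and to zero on $[1,\infty)$.

\textbf{Part (a).}
Let $X_k=(r_k/2)\mathbf e_k\in\RR^{2m}$ and $W_k=1/(2m)$ for $k\le2m$. The set $\{X_k,\dots,X_{2m}\}$ has diameter at most $r_k$, so $\mu_n\in\cM(r)$. Put $b=\min(\beta,2)$ and
\[
\psi_k(x)=\begin{cases}\chi(64\|x-X_k\|^2/r_k^2),&\beta\le2,\\[2pt] 4\chi(\|x\|^2)\,x_k^2/r_k^2,&\beta>2.\end{cases}
\]
In both cases $\psi_k\ge0$ and $\psi_k(X_l)=\mathbf 1\{k=l\}$. For $\sigma\in\{-1,1\}^{2m}$, define
\[
\varphi_\sigma=\sum_k\sigma_kr_k^b\psi_k,\qquad\varphi_0=\sum_kr_k^{2b}\psi_k^2 .
\]

These functions belong to $\cH^\beta(C_\beta)$, with $C_\beta$ independent of $m$ and $r$. For $\beta\le2$, the summands have disjoint supports. The $k$th has gradient at most $Cr_k^{\beta-1}$ and Hessian at most $Cr_k^{\beta-2}$, so it lies in $\cH^\beta(C)$. Any two points meet at most two supports, so $C_\beta$ is absolute. For $\beta>2$, the functions are $4\chi(\|x\|^2)\sum_k\sigma_kx_k^2$ and $16\chi(\|x\|^2)^2\sum_kx_k^4$. They vanish outside the unit ball. Inside it, each derivative of each factor is bounded in operator norm by a constant depending only on its order.

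Let $\cR=m^2\sup_{\varphi\in\cH^\beta(1)}\MSE(\varphi)$, and set
\[
y_k=\sum_j\psi_k(\tilde X_j),\qquad z_k=\sum_j\psi_k(\tilde X_j)^2 .
\]
Averaging the error of $\varphi_\sigma$ over uniform signs, and applying Jensen's inequality to the error of $\varphi_0$, gives
\[
\EE\sum_kr_k^{2b}(y_k-\tfrac12)^2\le C_\beta^2\cR,\qquad\EE\sum_kr_k^{2b}(\tfrac12-z_k)\le C_\beta\sqrt\cR .
\]
Wherever the particles are placed, nonnegativity of $\psi_k$ implies
\[
z_k\le y_k^2\le\tfrac38+3(y_k-\tfrac12)^2 .
\]
Hence $\Sigma=\sum_{k\le2m}r_k^{2b}$ satisfies $\Sigma/8\le C_\beta\sqrt\cR+3C_\beta^2\cR$. Since $\Sigma\ge1$, this forces $\cR\ge\Sigma/(256C_\beta^2)$.

\textbf{Part (b).}
Put $t=r_{2m}$, and take $X_k=(t/2)\mathbf e_k$ and $W_k=1/(2m)$ for $k\le2m$. This measure lies in $\cM(r)$. Every plan has $p_i^{(j)}\le1/2$, so
\[
A_j=\frac{t^2}4\Bigl(1-\sum_i(p^{(j)}_i)^2\Bigr)\ge\frac{t^2}8 .
\]
The function $t^{\beta-2}\chi(\|x\|^2/t^2)\|x\|^2$ belongs to $\cH^\beta(C)$ and equals $t^{\beta-2}\|x\|^2$ on the convex hull of the particles. By \eqref{eq:moments}, its bias under any coupling has absolute value $t^{\beta-2}\theta A\ge\theta t^\beta/8$.
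\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
Constants may depend on $s$, $\beta$ and $\Lambda$. Put $h=m^{-1/s}$.

\textbf{Step 1: Upper bounds.}
Apply the method of Section~\ref{sec:trunc} to a local plan. Let $\varphi\in\cH^\beta(1)$ and $f_e=\varphi(X_e)$. For $k\ge64M$, let $P$ be the Taylor polynomial of degree $q$ of $\varphi$ at the center of the cube assigned to column $j$. On the convex hull of that column, $\varphi-P$ has Lipschitz constant at most $C(k^{-1/s}+h)^{\beta-1}$. The space $T_K$ contains these piecewise polynomials and the column constants $(\varphi-P)(Y_j)$. We may therefore take
\[
\varepsilon_k=Ch\,(k^{-1/s}+h)^{\beta-1}.
\]
For $k<64M$ the same choice works, since $|\varphi(X_i)-\varphi(Y_j)|\le\Lambda h$ for $(i,j)\in\cE$. Lemma~\ref{lem:var} gives
\[
\EE\langle x-x^0,f\rangle^2\le Ch^2\sum_{\kappa/2<k\le m}k^{-\gamma}.
\]
With $\kappa=0$, this yields $\cR_{\rm fix}\le Cm^{-1-2\beta/s}$ if $\gamma<1$, and $\cR_{\rm fix}\le Cm^{-2-2/s}$ if $\gamma>1$.

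If $\gamma>1$, then $\beta>2$ and the Hessian of $\varphi$ is bounded. In each of the at most $\kappa$ undecided columns, $\varphi(\sum_ix_{(i,j)}X_i)$ differs from $\sum_ix_{(i,j)}\varphi(X_i)$ by at most $Ch^2$. For $1\le\kappa\le m$, it follows that
\[
m^2\MSE(\varphi)\le C\bigl(h^2\kappa^{1-\gamma}+\kappa^2h^4\bigr).
\]
The choice $\kappa=m^{2/(s(\gamma+1))}$ makes both terms in parentheses equal to $m^{-2/s-\zeta}$.

\textbf{Step 2: Lower bounds.}
Divide $[0,1]^s$ into $\ell^s$ equal cubes, with $\ell=\lceil m^{1/s}\rceil$. In $m$ of them, place two particles of weight $1/(2m)$ at the center $\pm\mathbf e_1/(4\ell)$. This input is local. Around the $2m$ particles, put disjoint smooth bumps of radius $1/(5\ell)$ and height $c\ell^{-\beta}$. For small $c$, every signed sum of the bumps lies in $\cH^\beta(1)$. Any $m$ output points miss at least $m$ bumps. Averaging over uniform signs gives
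\[
\cR_{\rm fix}\ge\cR_{\rm free}\ge m\Bigl(\frac{c\ell^{-\beta}}{2m}\Bigr)^2\ge c'm^{-1-2\beta/s}.
\]

Finally, take a local input supported on the lattice $h\mathbb Z^s$ for which $m\mu_n(x_1)/h\in\mathbb Z+\tfrac12$. One example is $(1-\frac1{2m})\delta_0+\frac1{2m}\delta_{h\mathbf e_1}$. Every fixed-support output has $m\nu_m(x_1)/h\in\mathbb Z$, so $|\nu_m(x_1)-\mu_n(x_1)|\ge h/(2m)$. Since the coordinate function $x_1$ lies in $\cH^\beta(1)$, we obtain $\cR_{\rm fix}\ge\frac14m^{-2-2/s}$.
\end{proof}

\end{document}
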